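\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\prox}{\operatorname{prox}}

\title{\textbf{Sweeping with Variance Reduction for\\ Nonconvex Composition Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonconvex composition optimization with $n$ Lipschitz and smooth inner mappings, the best known sample complexity of finding an $\epsilon$-stationary point is $\cO(n+\sqrt n\epsilon^{-2})$. It is attained by the MVRC algorithm of Chen and Zhou, among others, and has been regarded as near-optimal. Under the same assumptions, we improve it by a polynomial factor for every fixed inner dimension, throughout the range $\epsilon^{-2}\ll n\ll\epsilon^{-4}$. The gain depends on the number $k$ of directions in which the outer function is nonlinear. Up to one logarithm, our algorithm uses $n+\epsilon^{-3}$ samples if $k=1$ and $n+\sqrt n\epsilon^{-2}(n\epsilon^2)^{-1/(k+2)}$ samples if $k\ge2$. It keeps only a rough estimate of the inner value and sweeps through the possible errors of that estimate. We also prove lower bounds for all randomized algorithms: the rate for $k=1$ is optimal, and for $k\ge3$ the exponent $1/(k+2)$ cannot be raised above $1/(k-2)$.
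\end{abstract}

\section{Introduction}
Risk-averse learning, policy evaluation and learning with penalized empirical constraints all lead to objectives of the form
\begin{equation}
\min_{x\in\R^d}\ \Phi(x)=F(x)+r(x),\qquad F(x)=f(g(x)), \tag{P}
\end{equation}
with smooth $f:\R^p\to\R$ and $g:\R^d\to\R^p$ and a convex regularizer $r$. In the notation of Chen and Zhou \cite{CZ}, the finite-sum version is
\[
(\Sigma^2):\qquad f=\frac1N\sum_{i'=1}^N f_{i'},\qquad g=\frac1n\sum_{i=1}^n g_i .
\]
The case $N=1$ is called $(\Sigma^1)$, and its online counterpart is called $(\mathbb E^1)$.

Recursive variance reduction solves $(\Sigma^1)$ to accuracy $\epsilon$ with $\cO(n+\sqrt n\epsilon^{-2})$ samples \cite{ZX19}. The main theorem of \cite{CZ} proves this bound for a method with momentum, together with $\cO(\epsilon^{-3})$ for $(\mathbb E^1)$ under an extra assumption of uniformly bounded variance. The finite-sum bound is called near-optimal because it agrees with lower bounds for sums without composition \cite{FLLZ,PTJ}.

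Those lower bounds allow large component gradients, whereas the composition literature assumes that $f$ and every $g_i$ are Lipschitz. Sampled gradients are then bounded. If the value $g(x)$ came for free, $\cO(\epsilon^{-3})$ samples would suffice, which is less than $\sqrt n\epsilon^{-2}$ whenever the target accuracy is coarser than the sampling error $n^{-1/2}$. The obstacle is the value itself. Its variance has no uniform bound even for $g_i(x)=A_ix$, so the online results do not apply, and existing methods spend $\sqrt n$ samples per step to keep it accurate. This raises two questions.
\begin{itemize}
\item Existing analyses need the inner value to precision $\epsilon$ along the whole trajectory. \emph{Can a much rougher estimate be used to break the $\sqrt n\epsilon^{-2}$ rate?}
\item The lower bounds above do not involve an inner value at all. \emph{Is a composition strictly harder than a plain sum with bounded gradients, and what determines the difference?}
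\end{itemize}
We answer both below. Table~\ref{tab} compares the resulting complexities.

\subsection{Our Contributions}
Say that $f$ has \emph{rank at most $k$} if $\nabla f(u)$ depends only on the projection of $u$ onto a known subspace of dimension at most $k$. This always holds with $k=p$, so it is not an additional assumption. An average loss plus a nonlinear penalty on one empirical mean has $k=1$.

We first propose the algorithm SweepVR. For $n\ge\epsilon^{-2}$, and up to one logarithm, it divides the term $\sqrt n\epsilon^{-2}$ of \cite[Theorem 1]{CZ} by $(n\epsilon^2)^{1/2}$ if $k=1$ and by $(n\epsilon^2)^{1/(k+2)}$ if $k\ge2$. The same holds for $(\Sigma^2)$ with $\max\{n,N\}$ in place of $n$. Its output is always $\epsilon$-stationary.

We then prove lower bounds under the same assumptions. They settle the case $k=1$ up to the logarithm and show that the best possible saving is $(n\epsilon^2)^{1/(k+\cO(1))}$. They also show that the bound of \cite{CZ} cannot be improved once $k$ is logarithmic in $n\epsilon^2$.

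\begin{table}[ht]
\centering
\caption{Sample complexity of $(\Sigma^1)$ for $n\ge\epsilon^{-2}$, with problem constants of order one and no bound on the variance of $g_i(x)$. The tilde hides one factor $1+\log(n\epsilon^2)$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Result & Rank & Sample complexity\\
\midrule
VRSC-PG \cite{HGLH} & any & $\cO(n+n^{2/3}\epsilon^{-2})$\\
CIVR \cite{ZX19}, Nested-SPIDER \cite{ZX21}, MVRC \cite{CZ} & any & $\cO(n+\sqrt n\epsilon^{-2})$\\
\midrule
\textbf{Theorem \ref{up}} & $k=1$ & $\widetilde\cO(n+\epsilon^{-3})$\\
\textbf{Theorem \ref{up}} & $k\ge2$ & $\widetilde\cO\big(n+\sqrt n\epsilon^{-2}(n\epsilon^2)^{-1/(k+2)}\big)$\\
\midrule
\textbf{Theorem \ref{low}} & $k\ge1$ & $\Omega(n+\epsilon^{-3})$\\
\textbf{Theorem \ref{low}} & $k\ge3$ & $\Omega\big(n+\sqrt n\epsilon^{-2}(n\epsilon^2)^{-1/(k-2)}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}
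\textbf{Stochastic composition optimization:} Stochastic gradient methods for (P) were analyzed in \cite{WFL}. The closest upper bounds to ours are \cite{ZX19,ZX21,CZ}, and \cite{JWWZY} treats multi-level problems with bounded variance. Our recursive estimators are those of SARAH \cite{NLST} and SPIDER \cite{FLLZ}, and the truncated proximal step follows \cite{ZX21,CZ}. Checking a whole epoch by an exact function value also appears in \cite{Wu}. What is new is the search over the error of the inner value. It resembles the line sweeps used for pursuit on grids \cite{DSZ}.

\medskip\noindent\textbf{Lower bounds:} Without composition, $\sqrt n\epsilon^{-2}$ is optimal under mean-squared smoothness \cite{FLLZ}, and Peng, Tang and Jia \cite{PTJ} recently proved the same under individual smoothness. The online rate $\epsilon^{-3}$ is optimal under mean-squared smoothness \cite{Arj}. We borrow the use of hidden directions behind flat gates from \cite{CDHS,Arj}, and the idea of spreading a weak signal over all components from \cite{PTJ}. Our construction hides part of that signal in the inner value, where the Lipschitz condition permits much larger noise.

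\section{Sweeping with SPIDER for Solving Nonconvex Problems $(\Sigma^1)$ and $(\Sigma^2)$}
We treat $(\Sigma^2)$, which contains $(\Sigma^1)$. Fix $k\in\{1,\dots,p\}$ such that $f$ has rank at most $k$. After a rotation, $\nabla f$ depends only on the first $k$ coordinates. We identify $\R^k$ with these coordinates and write $\Pi$ for the projection onto them.

\subsection{Algorithm Design}
The algorithm holds a point $x$ and a rough estimate $u$ of $g(x)$. It guesses that the error of $u$ is $\eta s$, where $\eta$ is a fixed unit and $s=(c,a)\in\R^{k-1}\times\R$, and descends as if this guess were right. A long descent is real progress even under a wrong guess, because $f$ is Lipschitz. A descent that stalls yields a point that is stationary if the guess was right, and we record that point without checking it.

In one \emph{round}, the height $a$ is fixed and $c$ runs through a net $\mathcal C\subset\R^{k-1}$. If all guesses stall, the height goes up. If much progress is made first, the height goes down. Over many rounds, either there is much progress in total or the height overtakes the last coordinate of the true error. In the second case, bisection finds the round of the crossing, and one of its records is stationary.

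The net is split into short sequences called \emph{segments} (Lemma~\ref{net}), and the parameters are set in \eqref{par}. For a pair $\xi=(i,i')$ let
\[
V_\xi(x,u)=g_i'(x)^\top\nabla f_{i'}(u),\qquad V(x,u)=\mathbb E_\xi V_\xi(x,u)=g'(x)^\top\nabla f(u).
\]
The symbol $\operatorname{avg}_m$ denotes an average over $m$ fresh, independent, uniform indices or pairs.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (Trial). Input: $(x,u)$, a height $a$, and a segment.
\smallskip\hrule\smallskip
\noindent Let $c$ be the first entry of the segment, $s=(c,a)$, and $v=\operatorname{avg}_{Sb}V_\xi(x,u+\eta s)$. Repeat:
\begin{enumerate}
\item Compute $\tilde x=\prox_{\lambda r}(x-\lambda v)$ and $q=(x-\tilde x)/\lambda-v\in\partial r(\tilde x)$.
\item If $\|\tilde x-x\|>h$, \emph{move}: set
$x^+=x+h\frac{\tilde x-x}{\|\tilde x-x\|}$, $u^+=u+\operatorname{avg}_b[g_i(x^+)-g_i(x)]$, $s^+=s$.
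If this is the $S$-th move, return ``success'' with endpoint $x^+$.
\item Otherwise, \emph{record} $(\tilde x,q)$ under $c$. If the segment is exhausted, return ``finished''. If not, advance $c$ to the next entry and set $x^+=x$, $u^+=u$, $s^+=(c,a)$.
\item Set $v\leftarrow v+\operatorname{avg}_b[V_\xi(x^+,u^++\eta s^+)-V_\xi(x,u+\eta s)]$ and $(x,u,s)\leftarrow(x^+,u^+,s^+)$.
\end{enumerate}
\hrule\medskip

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2} (SweepVR). One epoch from the point $x_0$; epochs repeat until termination.
\smallskip\hrule
\begin{enumerate}
\item Set $u_0=g(x_0)$ and $a_0=0$.
\item For rounds $j=0,\dots,R-1$, start with the \emph{base} $(x,u)=(x_j,u_j)$ and the first segment. Repeatedly run Trial on a copy of the base, with height $a_j$ and the current segment.
\begin{itemize}
\item On ``finished'', keep the base and go to the next segment.
\item On ``success'' with endpoint $x'$, keep the segment and replace the base by\\
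$\big(x',\,u+\operatorname{avg}_{YSb}[g_i(x')-g_i(x)]\big)$.
\end{itemize}
The round ends when all segments are finished (a \emph{complete} round, $a_{j+1}=a_j+1$) or after $Y$ successes (a \emph{long} round, $a_{j+1}=a_j-1$). Its final base is $(x_{j+1},u_{j+1})$.
\item Write $e_j=\Pi(g(x_j)-u_j)/\eta=(e_j',e_j'')\in\R^{k-1}\times\R$ and $d_j=e_j''-a_j$, so that $d_0=0$. Computing one $e_j$ takes a full pass. Compute $d_R$.
\item If $d_R<0$, bisect to find $j$ with $d_j\ge0>d_{j+1}$. If round $j$ is complete, take one of its records $(\tilde x,q)$ under the point of $\mathcal C$ nearest to $e_j'$. If $\|\nabla F(\tilde x)+q\|\le\epsilon$, \textbf{output} $\tilde x$ and stop.
\item Start the next epoch from whichever of $x_0,x_R$ has the smaller value of $\Phi$.
\end{enumerate}
\hrule

\subsection{Convergence Analysis in Nonconvex Optimization}
We work under the finite-sum assumptions of \cite[Assumptions 1 and 4]{CZ}. Matrices carry the operator norm, which is the weakest reading of those assumptions.

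\begin{assum}\label{ass}
The following hold.
\begin{enumerate}
\item Each $f_{i'}$ is $l_f$-Lipschitz and has an $L_f$-Lipschitz gradient.
\item Each $g_i$ is $l_g$-Lipschitz and has an $L_g$-Lipschitz Jacobian.
\item The function $r:\R^d\to\R$ is convex, and $\Phi-\inf\Phi\le\Delta$ at the initial point.
\end{enumerate}
\end{assum}
Put $G=l_fl_g$, $L=l_g^2L_f+l_fL_g>0$ and $\bar n=\max\{n,N\}$. The gradient of $F$ is $L$-Lipschitz.

\medskip\noindent\textbf{Evaluation metric:} We call $x$ \emph{$\epsilon$-stationary} if $\|\nabla F(x)+q\|\le\epsilon$ for some $q\in\partial r(x)$. Since $x=\prox_{\lambda r}(x+\lambda q)$ and proximal maps are nonexpansive, the gradient mapping used in \cite{CZ} then has norm at most $\epsilon$ for every $\lambda>0$. A sample is one evaluation of a component or of its derivative. Constants in $\cO$ and $\Omega$ are universal in the theorems.

\begin{thm}[Sample complexity of SweepVR]\label{up}
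Let Assumption~\ref{ass} hold, let $f$ have rank at most $k$, and let $G/\sqrt{\bar n}\le\epsilon\le G$. Put $\mu=\bar n\epsilon^2/G^2$ and $\ell=1+\log\mu$. Let $(\rho,\kappa)=(\mu^{1/2},1)$ if $k=1$, and $\rho=\kappa=\mu^{1/(k+2)}$ if $k\ge2$. Choose
\begin{equation}\label{par}
\begin{gathered}
h=\frac{\epsilon}{16L},\qquad \lambda=\frac1{8L},\qquad \eta=l_gh,\qquad R=\lceil\rho^2\rceil,\\
S=\Big\lceil\frac{128\kappa G}{\epsilon}\Big\rceil,\qquad Y=\Big\lceil\frac{\sqrt\mu}{\rho\kappa}\Big\rceil,\qquad b=\lceil256\,\ell S\rceil .
\end{gathered}
\end{equation}
Then SweepVR terminates almost surely and its output is $\epsilon$-stationary.
\begin{itemize}
\item For $k=1$, the expected number of samples is
\[
\cO\Big(\ell\Big(\bar n+\frac{GL\Delta}{\epsilon^3}\Big)\Big).
\]
\item For $k\ge2$, the expected number of samples is
\[
\cO\Big(\ell\Big(\bar n+\frac{\sqrt{\bar n}\,L\Delta}{\epsilon^2}\Big(\frac{G^2}{\bar n\epsilon^2}\Big)^{1/(k+2)}\Big)\Big).
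\]
\end{itemize}
\end{thm}

In the same notation, \cite[Theorem 1]{CZ} gives $\cO(n+\sqrt nL\Delta\epsilon^{-2})$ for $(\Sigma^1)$. With $n=\epsilon^{-3}$ and fixed problem constants, its exponent of $1/\epsilon$ is $7/2$. Ours is $3$ for $k=1$ and $7/2-1/(k+2)$ for $k\ge2$. Put differently, logarithmically many passes over the data guaranteed accuracy about $n^{-1/4}$ before. They now give $n^{-1/3}$ for $k=1$ and $n^{-3/10}$ for $k=2$.

SweepVR uses no momentum. Unlike MVRC, it evaluates $\Phi$ between epochs. Its expected number of proximal evaluations is $\cO(Y(\rho\sqrt{\bar n}+L\Delta\epsilon^{-2}))$. Here $Y=1$ for $k\le2$, while for larger $k$ the saving in samples costs extra proximal evaluations.

\section{Lower Bounds for the Nonconvex Problem $(\Sigma^1)$}
We allow any randomized algorithm that knows $f$, starts at the origin, adaptively queries pairs $(i,x)$, receives $(g_i(x),g_i'(x))$, and outputs an arbitrary point. Let $\mathcal P(n,k)$ be the class of problems $(\Sigma^1)$, in any dimension $d$, with $r=0$, rank at most $k$, and $l_f,L_f,l_g,L_g,\Delta\le1$.

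\begin{thm}[Lower bounds]\label{low}
There is a universal $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-2}$ and $k\ge1$. Suppose an algorithm finds an $\epsilon$-stationary point with probability at least $1/2$ on every problem in $\mathcal P(n,k)$.
\begin{itemize}
\item Its worst-case expected number of queries is $\Omega(n+\epsilon^{-3})$.
\item If $k\ge3$, this number is also $\Omega\big(\sqrt n\epsilon^{-2}(n\epsilon^2)^{-1/(k-2)}\big)$.
\end{itemize}
The hard problems have convex $f$ and $p\le k+1$.
\end{thm}

So Theorem~\ref{up} is optimal for $k=1$ up to the factor $\ell$. For $k\ge2$, the upper bound at rank $k$ meets the lower bound at rank $k+4$, again up to $\ell$. From rank five on, the rate $\widetilde\cO(n+\epsilon^{-3})$ is impossible, as $n=\epsilon^{-3}$ shows. For $k\ge3+\log(n\epsilon^2)$, the lower bound becomes $\Omega(n+\sqrt n\epsilon^{-2})$.

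The problems behind the term $\epsilon^{-3}$ have uniformly bounded variance. Hence the exponent in the online half of \cite[Theorem 1]{CZ} cannot be improved, in line with \cite{Arj}.

\section{Conclusion}
The rate $n+\sqrt n\epsilon^{-2}$ is not optimal for composition problems of any fixed inner dimension. For $\epsilon^{-2}\ll n\ll\epsilon^{-4}$, searching over the error of the inner value is polynomially cheaper than removing that error, and the gain disappears at logarithmic rank. We claim no improvement outside this range. For $k\ge2$ the exact exponent remains open. In particular, we do not know whether $\widetilde\cO(n+\epsilon^{-3})$ is attainable for $k=2,3,4$.

\section*{Supplemental Materials}
\appendix

\section{Auxiliary Lemmas for Proving Theorem \ref{up}}
In both cases of Theorem~\ref{up}, the parameters satisfy
\begin{equation}\label{rel}
\frac{\rho^{k-1}}{\kappa}=\frac{\mu}{(\rho\kappa)^2}\ge1,\qquad
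\frac{128\sqrt{\bar n}}{\rho}\le YS\le\frac{512\sqrt{\bar n}}{\rho},\qquad
R\le2\rho^2\le2\mu,\qquad RY^2\le8\mu .
\end{equation}

\begin{lemma}\label{net}
The ball of radius $\rho/2$ in $\R^{k-1}$ contains a set $\mathcal C$ that is within distance $3/2$ of each point of the ball and is the union of at most $3Y^2$ segments. Here a segment is a sequence of at most $\lceil\kappa\rceil$ points with consecutive distances at most $2$.
\end{lemma}
\begin{proof}
For $k=1$ there is only one point. Otherwise let $\mathcal C$ be a maximal $1$-separated subset of the ball of radius $(\rho-1)/2$. Comparing volumes gives $|\mathcal C|\le\rho^{k-1}$. The open unit balls around $\mathcal C$ cover that smaller ball, which proves the distance claim. As the smaller ball is connected, so is the graph joining points of $\mathcal C$ at distance at most $2$. A depth-first walk of a spanning tree has fewer than $2|\mathcal C|$ entries. Cut it into at most $\lceil2\rho^{k-1}/\kappa\rceil\le3Y^2$ segments.
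\end{proof}

Consequently a round has at most $3Y^2+Y\le4Y^2$ trials, and a trial has at most $S+\lceil\kappa\rceil\le2S$ iterations.

Define the \emph{error} of a pair $(x,u)$ as $e(x,u)=\Pi(g(x)-u)/\eta$. Call an epoch \emph{good} if:
\begin{enumerate}
\item[(G1)] in each trial, the error stays within $1/2$ of its value at the start of the trial;
\item[(G2)] in each iteration of each trial, $\|v-V(x,u+\eta s)\|\le\epsilon/8$;
\item[(G3)] in each round $j$, the error of the base, including the final one, stays within $1/2$ of $e_j$;
\item[(G4)] $\|e_j\|\le\rho/2$ for all $j\le R$.
\end{enumerate}

\begin{lemma}\label{good}
Conditionally on the past, an epoch is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
We use Pinelis' inequality \cite[Theorem 3.5]{Pin}. If a martingale $M_t$ in a Hilbert space starts at zero and its increments have norms at most constants $c_t$ with $\sum c_t^2\le W$, then
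\[
\mathbb P\big(\sup\nolimits_t\|M_t\|\ge z\big)\le2\exp\big(-z^2/(2W)\big).
\]
Every batch is drawn after the points at which it is evaluated have been fixed. So each error below is a martingale when the samples are revealed one at a time. We pad with zero increments when a trial or round ends early.

\emph{(G1).} A move changes each $g_i$ by at most $l_gh=\eta$. There are at most $Sb$ increments of norm at most $2/b$, so $W=4S/b$. One trial fails with probability at most $2\exp(-b/(32S))\le2\exp(-8\ell)$.

\emph{(G2).} We have $\|V_\xi\|\le G\le\epsilon S/128$ and
\[
\|V_\xi(x,u)-V_\xi(x',u')\|\le l_fL_g\|x-x'\|+l_gL_f\|u-u'\|.
\]
A move changes the two arguments by at most $h$ and $\eta$. A record changes only the second, by at most $2\eta$. In either case $V_\xi$ changes by at most $2Lh=\epsilon/8$. Thus there are $Sb$ initial increments of norm at most $2G/(Sb)$, followed by at most $2Sb$ increments of norm at most $\epsilon/(4b)$. We may take $W=\epsilon^2S/(4b)$, and one trial again fails with probability at most $2\exp(-8\ell)$.

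\emph{(G3) and (G4).} A success displaces the base by at most $Sh$. It contributes $YSb$ increments of norm at most $2/(Yb)$. For one round, $W=4S/b$ and the failure probability is at most $2\exp(-8\ell)$. For the epoch, $e_0=0$ and $W=4RS/b\le8\rho^2S/b$, so (G4) fails with probability at most $2\exp(-4\ell)$.

By \eqref{rel} there are at most $32\mu$ trials and $2\mu$ rounds. The total failure probability is at most $132\mu\exp(-8\ell)+2\exp(-4\ell)<1/2$.
\end{proof}

For $\sigma\in\R^k$ let $F_\sigma(x)=f(g(x)+\eta\sigma)$ and $\Phi_\sigma=F_\sigma+r$. Each $F_\sigma$ has an $L$-Lipschitz gradient. By Assumption~\ref{ass} and the rank condition,
\begin{equation}\label{shift}
|\Phi_\sigma(x)-\Phi_{\sigma'}(x)|\le Gh\|\sigma-\sigma'\|,\qquad
\|V(x,u)-V(x,u')\|\le\frac{\epsilon}{16}\cdot\frac{\|\Pi(u-u')\|}{\eta}.
\end{equation}

\begin{lemma}\label{step}
In a good epoch, consider an iteration of round $j$ with net point $c$, and put $\sigma=(c-e_j',-d_j)$.
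\begin{enumerate}
\item If it is a move, then $\Phi_\sigma(x^+)\le\Phi_\sigma(x)-\epsilon h/4$.
\item If it is a record and $\|\sigma\|\le3$, then $\|\nabla F(\tilde x)+q\|\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sigma=s-e_j$, we have $\Pi(u+\eta s-g(x)-\eta\sigma)=\eta(e_j-e(x,u))$. This has norm at most $\eta$ by (G1) and (G3). Then (G2) and \eqref{shift} give $\|v-\nabla F_\sigma(x)\|\le3\epsilon/16$. Note also that $v+q=(x-\tilde x)/\lambda$ and $h/\lambda=\epsilon/2$.

For a move, $x^+$ lies between $x$ and $\tilde x$. Convexity and $q\in\partial r(\tilde x)$ give $r(x^+)-r(x)\le\langle q,x^+-x\rangle$. Hence
\[
\Phi_\sigma(x^+)-\Phi_\sigma(x)\le\langle v+q,x^+-x\rangle+\frac{3\epsilon h}{16}+\frac{Lh^2}{2}
\le\epsilon h\Big(-\frac12+\frac3{16}+\frac1{32}\Big)\le-\frac{\epsilon h}4 .
\]
For a record, $\|\tilde x-x\|\le h$, and therefore
\begin{align*}
\|\nabla F(\tilde x)+q\|&\le\|v+q\|+\|\nabla F_\sigma(x)-v\|+\|\nabla F(x)-\nabla F_\sigma(x)\|+Lh\\
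&\le\frac\epsilon2+\frac{3\epsilon}{16}+\frac{3\epsilon}{16}+\frac{\epsilon}{16}<\epsilon .\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{up}}
Any output is $\epsilon$-stationary because of the test in step 4. We claim that a good epoch either terminates or decreases $\Phi$ by at least $\rho\sqrt{\bar n}\,\epsilon^2/(4L)$. By (G3),
\begin{equation}\label{drift}
d_{j+1}-d_j\in[\tfrac12,\tfrac32]\ \text{ in a long round},\qquad
d_{j+1}-d_j\in[-\tfrac32,-\tfrac12]\ \text{ in a complete round}.
\end{equation}

\emph{Case $d_R<0$.} Bisection keeps a left index with $d\ge0$ and a right index with $d<0$. It therefore finds $j$ with $d_j\ge0>d_{j+1}$ in $\lceil\log_2R\rceil$ passes. By \eqref{drift}, round $j$ is complete and $d_j<3/2$. A complete round has a record under every point of $\mathcal C$. By (G4) and Lemma~\ref{net}, the chosen point satisfies $\|c-e_j'\|\le3/2$. Thus $\|\sigma\|\le3$, and the test succeeds by Lemma~\ref{step}.

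\emph{Case $d_R\ge0$.} By \eqref{drift}, at least $R/4$ rounds are long. So the number $M$ of successes is at least $YR/4$. Put $\tau_j=(0,-d_j)$. Every vector $\sigma$ of round $j$ satisfies
\[
\|\sigma-\tau_j\|=\|c-e_j'\|\le\kappa ,
\]
because this norm is zero for $k=1$ and at most $\rho$ for $k\ge2$ by (G4). During one trial, $\sigma$ travels a distance of at most $2(\lceil\kappa\rceil-1)\le2\kappa$. By Lemma~\ref{step} and \eqref{shift}, a success therefore lowers $\Phi_{\tau_j}$ at the base by at least $S\epsilon h/4-4\kappa Gh$. Other trials leave the base unchanged.

We have $\tau_0=0$ and $\|\tau_{j+1}-\tau_j\|\le3/2$. Passing through $\Phi_{\tau_0},\dots,\Phi_{\tau_R}$ and back to $\Phi$ thus loses at most $3RGh\le12M\kappa Gh$. Using $\kappa G\le S\epsilon/128$ and \eqref{rel},
\[
\Phi(x_0)-\Phi(x_R)\ge M\Big(\frac{S\epsilon h}{4}-16\kappa Gh\Big)\ge\frac{RYS\epsilon h}{32}\ge\frac{\rho\sqrt{\bar n}\,\epsilon^2}{4L}.
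\]
This proves the claim.

No epoch increases $\Phi$, by step 5. Hence there are at most $1+4L\Delta/(\rho\sqrt{\bar n}\epsilon^2)$ good epochs. By Lemma~\ref{good}, the expected number of epochs is at most twice this.

The trials and base updates of one epoch use $\cO(RY^2Sb)=\cO(\ell R(YS)^2)=\cO(\ell\bar n)$ samples. Its $\cO(1+\log R)$ full passes also use $\cO(\ell\bar n)$ samples. The expected total is
\[
\cO\Big(\ell\Big(\bar n+\frac{\sqrt{\bar n}L\Delta}{\rho\epsilon^2}\Big)\Big),
\]
and substituting $\rho$ gives both items. An epoch makes $\cO(RY^2S)=\cO(Y\rho\sqrt{\bar n})$ proximal evaluations, which gives the count stated after the theorem. \qed

\section{Auxiliary Lemmas for Proving Theorem \ref{low}}
Notation in the last two sections is independent of the algorithm's. We first show how to hide a vector in an average.

\begin{lemma}\label{hide}
Let $\theta$ be uniform on a finite subset $\Theta$ of the unit ball of $\R^m$, and let $s\ge1$ be an integer. There are random vectors $\theta^1,\dots,\theta^s$, called an \emph{$s$-encoding} of $\theta$, with average exactly $\theta$, norms at most $3\sqrt s$, and the following property. Suppose a procedure with independent side information adaptively reads at most $s/2$ of them and lists at most $J$ points. Then the list contains $\theta$ with probability at most $1/100+30^mJ/|\Theta|$.
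\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_s$ be independent and uniform on $[-\sqrt{s/m},\sqrt{s/m}]^m$, with average $\bar\xi$. Set $\theta^i=\theta+\xi_i-\bar\xi$. The average and the norms are as claimed.

Given $\theta$, these vectors are exchangeable, so we may assume they are read in order. What is read is then determined by $(\xi_i)_{i\le s/2}$ and $O=\theta-Z$, where $Z=\frac1s\sum_{i>s/2}\xi_i$. Condition on the former and on the side information, both of which are independent of $(\theta,Z)$. The list is now a function of $O$.

By Ball's theorem \cite{Ball}, hyperplane sections of a unit cube have volume at most $\sqrt2$. So a sum of $t$ independent uniform variables on $[-1,1]$ has density at most $1/\sqrt{2t}$. With $t\ge s/2$, the density of $Z$ is at most $m^{m/2}$. Also $\mathbb E\|Z\|^2\le1/3$, so $\mathbb P(\|O\|>7)\le1/108$. The ball of radius $7$ has volume at most $(7\sqrt{2\pi e/m})^m\le30^mm^{-m/2}$. Integrating over $O$ in this ball bounds the remaining probability by $30^mJ/|\Theta|$.
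\end{proof}

\noindent\textbf{The hard problem.} It has $K$ independent stages, each with a hidden key, and a stationary point must use every key. The key of a stage is visible only at a hidden door. The cell containing the door is encoded in the inner value, and the position of the door within the cell is encoded in the Jacobian.

Take parameters with
\begin{equation}\label{cond}
n\ge\delta^{-2},\qquad 0<w\le1/40,\qquad D\ge1000/w,\qquad K=\lfloor1/(\delta D)\rfloor\ge1 .
\end{equation}
Then $\delta\le w/1000$, and $n_1=\lfloor(w/\delta)^2\rfloor$ satisfies $1\le n_1\le n$. A maximal $\gamma$-separated subset of the unit ball of $\R^m$ has at least $\gamma^{-m}$ points. Fix $m$ with $2^m\ge100n$, and a $\frac1{60}$-separated subset $\Theta'$ of the unit ball of $\R^m$ with $|\Theta'|\ge60^m$. We use two settings.
\begin{itemize}
\item \emph{Setting I.} Here $D\ge\delta\sqrt n/w$, and $\Theta$ is a $40w$-separated subset of the unit ball of $\R^k$ with $|\Theta|\ge(40w)^{-k}$. For each $j\le K$, draw $\theta_j$ uniformly from $\Theta$, with an $n$-encoding $(\theta_j^i)$.
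\item \emph{Setting II.} Here $\Theta=\{0\}$ and $\theta_j=\theta_j^i=0$.
\end{itemize}
In both settings, for each $j\le K$ and $c\in\Theta$, draw $\theta_{jc}$ uniformly from $\Theta'$, with an $n_1$-encoding. Repeat each vector of this encoding $\lfloor n/n_1\rfloor$ times, multiply by $n/(n_1\lfloor n/n_1\rfloor)\le2$, and pad with zeros. This gives $n$ vectors $\theta_{jc}^i$ with average $\theta_{jc}$ and norms at most $6w/\delta$. Finally, draw keys $\iota_j$ uniformly from $\{1,\dots,M\}$, where $M=400(nK+1)$. All draws are independent.

The variable is $x=(t,y,y',z_1,\dots,z_K)\in\R\times\R^k\times\R^m\times(\R^M)^K$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$.

\emph{Stages.} Let $\chi_j(t)=\chi(t/D-3j)$ and, for $1\le j\le K$,
\[
\phi_j(t)=\chi_j(t+D)-\chi_j(t-D),\qquad
B_j(t)=\int_{-\infty}^t(\chi_j-\chi_{j+1}),\qquad B_0(t)=\int_0^t(2\chi_1-1).
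\]
Then $0\le B_j\le3D$, $B_0\ge-4D$ and $|\phi_j'|\le2/D$. The bump $\phi_j$ equals $1$ on $[3jD,(3j+1)D]$ and vanishes outside the \emph{window} $I_j=((3j-1)D,(3j+2)D)$. The windows are disjoint.

\emph{Keys.} Let
\[
\nu(z)=\sqrt{\delta^2+\|z\|^2},\qquad \zeta_j=2(z_j)_{\iota_j}-\nu(z_j),\qquad
\Lambda_j=\exp\Big(-\sum_{l\le j}\chi(2-\zeta_l)^2\Big).
\]
Let $\omega$ and $\beta$ vanish at $-\infty$ and have derivatives
\[
\omega'(\zeta)=\chi(\zeta/\delta)\chi(3-\zeta),\qquad \beta'(\zeta)=\chi(\zeta/\delta+7)\chi(2-\zeta/\delta).
\]
Thus $0\le\omega\le3$ with $\omega'=1$ on $[\delta,2]$, and $0\le\beta\le9\delta$ with $\beta'=1$ on $[-6\delta,\delta]$.

\emph{Doors.} Let
\[
\varphi_c(y)=\chi\Big(2-\frac{\|y-c\|}{10w}\Big),\qquad
\psi_j(y,y')=\varphi_{\theta_j}(y)\,\chi\big(2-240\|y'/w-\theta_{j\theta_j}\|\big).
\]
The function $\varphi_c$ vanishes outside the \emph{cell} $\{\|y-c\|<20w\}$. The cells are disjoint.

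\emph{Components.} In any dimension, let $\cQ\ge0$ be the Huber function with $\cQ(0)=0$ whose gradient is the projection onto the ball of radius $10$. Let $P(v)=\chi(2-\|v\|/10)v$, so that $\|P\|\le20$ and $\|P'\|\le5$. Define
\begin{align*}
H&=\delta\Big[B_0-2\sum_jB_j\Lambda_j+\sum_j\big(\nu(z_j)-2\omega(\zeta_j)-2\phi_j\psi_j\beta(\zeta_j)\big)\Big],\\
U^i&=\delta w\Big[\cQ(y'/w)-\sum_{j,c}\phi_j\varphi_c\langle\theta^i_{jc},P(y'/w)\rangle\Big],\\
g_i(x)&=\Big(y-\frac\delta w\sum_j\phi_j\theta_j^i,\ \ H+U^i-\Big(1-\frac\delta w\Big)\cQ(y)\Big),\qquad f(u,u')=\cQ(u)+u' .
\end{align*}
The outer function is convex and has rank at most $k$. Let $U$ be the average of the $U^i$, which has $\theta_{jc}$ in place of $\theta^i_{jc}$. Then
\[
F=H+U+E,\qquad E=\cQ\Big(y-\frac\delta w\sum_j\phi_j\theta_j\Big)-\Big(1-\frac\delta w\Big)\cQ(y).
\]
In Setting II we represent the same $F$ by $f(u)=u$ and $g_i=H+U^i+E$ instead.

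\begin{lemma}\label{reg}
In both settings, Assumption~\ref{ass} holds from the origin with all five constants bounded by a universal constant.
\end{lemma}
\begin{proof}
We have $\|\nabla\zeta_j\|\le3$ and $\|\nabla^2\zeta_j\|\le1/\nu(z_j)\le1/\delta$. The function $\chi(2-\zeta_j)$ varies only where $\nu(z_j)\ge\zeta_j\ge1$, so its gradient and Hessian are $\cO(1)$. The blocks $z_l$ are disjoint, so $T=-\log\Lambda_j$ satisfies $\|\nabla T\|^2=\cO(T)$ and $\|\nabla^2T\|=\cO(1)$. Hence $\Lambda_j=\exp(-T)$ has gradient and Hessian $\cO(1)$.

Next, $\delta\sum_{j\ge1}B_j\le3\delta DK\le3$ and $\sum_j(|B_j'|+|B_j''|)=\cO(1)$. So the first two terms of $H$ have gradient and Hessian $\cO(1)$. The sum $\delta\sum_j(\nu(z_j)-2\omega(\zeta_j))$ has gradient $\cO(\delta\sqrt K)=\cO(1)$ and a block-diagonal Hessian of norm $\cO(1)$.

At any point, at most one door term of $H$ is active. It has size $\cO(\delta^2)$ and varies on scales $\Omega(\delta)$. Likewise, at most one term of the double sum in $U^i$ is active. It has size $\cO(w^2)$ and varies on scales $\Omega(w)$. Both therefore have gradient and Hessian $\cO(1)$, and so do the Huber terms. In Setting I, the first two $t$-derivatives of $\frac\delta w\phi_j\theta_j^i$ are $\cO(\delta\sqrt n/(wD))=\cO(1)$.

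Finally, $F(0)=\delta^2K\le1$, while $H\ge-\cO(\delta DK)$, $U\ge-20\delta w$ and $E\ge-10\delta/w$.
\end{proof}

\begin{lemma}\label{keys}
If $\|\nabla F(x)\|<\delta/240$, then $\zeta_j>2$ for every $j$.
\end{lemma}
\begin{proof}
\emph{The blocks $z_j$.} Every $\Lambda_l$ is nondecreasing in $\zeta_j$, and $B_l\ge0$ for $l\ge1$. Thus
\[
\nabla_{z_j}F=\delta\big(\nabla\nu(z_j)-A_j\nabla\zeta_j\big),\qquad
A_j\ge2\omega'(\zeta_j)+2\phi_j\psi_j\beta'(\zeta_j)\ge0 .
\]
Coordinate $\iota_j$ of $\nabla\zeta_j$ is at least $1$, and that of $\nabla\nu$ is at most $1$. So $A_j\ge2$ would give a gradient of norm at least $\delta$. Hence $A_j<2$, which excludes $\zeta_j\in[\delta,2]$.

If $\zeta_j\le-6\delta$, then $\nu(z_j)\ge|\zeta_j|/3\ge2\delta$ and $\langle\nabla\zeta_j,z_j\rangle=\zeta_j+\delta^2/\nu(z_j)<0$. The radial derivative of $F$ in $z_j$ is then at least $\delta\|z_j\|/\nu(z_j)\ge\delta/2$, which is also excluded. So each $\zeta_j$ lies in $(-6\delta,\delta)$ or exceeds $2$.

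Suppose that $J$ is the first index with $\zeta_J\in(-6\delta,\delta)$. Then $\Lambda_j=1$ for $j<J$ and $\Lambda_j\le\exp(-1)$ for $j\ge J$.

\emph{The variable $t$.} The $t$-derivative of the first two terms of $H$ is
\[
\delta\Big[-(1-\chi_1)+\sum_{j=1}^K(\chi_j-\chi_{j+1})(1-2\Lambda_j)+\chi_{K+1}\Big].
\]
The weights $1-\chi_1$, $\chi_j-\chi_{j+1}$, $\chi_{K+1}$ are nonnegative and sum to one. So this derivative equals $-\delta$ for $t\le3JD$ and exceeds $\delta/4$ for $t\ge(3J+1)D$. The door terms, $U$ and $E$ add at most $(36\delta^2+40\delta w+20\delta/w)/D<\delta/10$ in absolute value. Hence $3JD<t<(3J+1)D$, and $\phi_J(t)=1$.

\emph{The variable $y$.} If $\|y\|\le9$, then $\nabla_yE=\frac\delta w(y-\theta_J)$. Otherwise $\|\nabla_yE\|\ge8\delta/w$, because $\nabla\cQ$ is $1$-Lipschitz. So $\|y-\theta_J\|\ge10w$ would imply $\|\nabla_yE\|\ge10\delta$. Since $\|\nabla_yU\|\le4\delta$ and $\|\nabla_yH\|\le\delta$, this is impossible. Hence $\varphi_{\theta_J}(y)=1$.

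\emph{The variable $y'$.} Put $v=y'/w$ and $\theta'=\theta_{J\theta_J}$. If $\|v\|>10$, the door term vanishes and $\|\nabla_{y'}F\|\ge(10-5)\delta$. So $\|v\|\le10$. Then $\nabla_{y'}U=\delta(v-\theta')$, and the door term adds a nonnegative multiple of $v-\theta'$. Hence $\|v-\theta'\|<1/240$ and $\psi_J=1$.

Now $A_J\ge2\phi_J\psi_J\beta'(\zeta_J)=2$, a contradiction.
\end{proof}

\begin{lemma}\label{info}
Let $n_*=n/2$ in Setting I and $n_*=n_1/2$ in Setting II. An algorithm with at most $n_*K/20$ queries outputs a point with $\|\nabla F\|<\delta/240$ with probability at most $1/10$, taken over the problem and the algorithm.
\end{lemma}
\begin{proof}
The windows are disjoint, so for some $j$ the expected number of queries with $t\in I_j$ is at most $n_*/20$. Fix this $j$. With probability at least $19/20$ there are at most $n_*$ such queries.

Call a query or the output a \emph{key hit} if $\zeta_j>0$. Call a query a \emph{door hit} if $t\in I_j$ and $\psi_j>0$. Define a null oracle by replacing $\psi_j$ and $\omega(\zeta_j)$ with $0$, and $\chi(2-\zeta_j)$ with $1$. At a query that is not a hit, it returns the true value and Jacobian. So, with the same random seed, the true run and the null run agree up to the first hit.

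By Lemma~\ref{keys}, a successful output is a key hit. Apart from the event of probability $1/20$ above, success therefore implies that the null run has a key hit, or a door hit among its first $n_*$ queries in $I_j$. We bound these two events.

The null run is independent of $\iota_j$. A key hit requires $(z_j)_{\iota_j}>\|z_j\|/2$, and fewer than four coordinates of a vector can have this property. So a key hit has probability at most $4(nK+1)/M=1/100$.

A null query outside $I_j$ uses no data of stage $j$. One inside $I_j$ uses one vector $\theta_j^i$ and at most one vector $\theta^i_{jc}$, for the cell $c$ containing $y$. Call a cell \emph{heavy} if it receives more than $n_1/2$ of the first $n_*$ queries in $I_j$. In Setting II no cell is heavy. In Setting I at most $n/n_1$ cells are heavy, and they are determined by reading at most $n/2$ vectors $\theta^i_j$. By Lemma~\ref{hide}, the cell $\theta_j$ is heavy with probability at most
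\[
\frac1{100}+\frac n{n_1}(1200w)^k\le\frac1{100}+2n\delta^2\,1200^k\,w^{k-2}.
\]
From here on, Setting I is used only with $k\ge3$ and
\begin{equation}\label{w}
w=\frac{(n\delta^2)^{-1/(k-2)}}{200\cdot1200^3},
\end{equation}
and the lemma is asserted for this choice. Since $3(k-2)\ge k$, the probability above is at most $2/100$.

If the cell $\theta_j$ is not heavy, the door hit occurs among the first $n_1/2$ queries in that cell and window. Condition on everything except $\theta_{j\theta_j}$ and its encoding. These queries read at most $n_1/2$ vectors of the encoding. For each of them, at most one point of $\Theta'$ is at distance less than $1/120$ from $y'/w$, and a door hit requires that point to be $\theta_{j\theta_j}$. By Lemma~\ref{hide}, this has probability at most $1/100+n2^{-m}\le2/100$.

The four probabilities add up to $1/10$.
\end{proof}

\section{Proof of Theorem \ref{low}}
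Suppose the expected number of queries is at most $Q/4$ on every problem. Stop the algorithm after $Q$ queries. By Markov's inequality it still succeeds with probability at least $1/4$ on every problem, so it suffices to bound $Q$ from below.

\emph{The term $n$.} Take $d=p=1$, $f(u)=\sqrt{1+u^2}$ and $g_i(x)=x-n\theta\mathbf 1\{i=i^*\}$, with $i^*$ uniform on $\{1,\dots,n\}$ and $\theta$ uniform on $[-1,1]$. This problem lies in $\mathcal P(n,1)$, and for small $\epsilon$ an $\epsilon$-stationary point satisfies $|x-\theta|\le2\epsilon$. The answers are independent of $\theta$ until $i^*$ is queried. With $Q\le n/10$, the success probability is at most $1/10+2\epsilon<1/4$. Hence $Q>n/10$.

\emph{Normalization.} Let $C\ge1$ bound the constants in Lemma~\ref{reg}. Replace $g_i$ by $g_i/C$ and $f(u)$ by $f(Cu)/C^3$. The hard problem now lies in $\mathcal P(n,k)$ and has objective $F/C^3$. Choose $\delta=480C^3\epsilon$. Then $n\ge\delta^{-2}$, and every $\epsilon$-stationary point has $\|\nabla F\|<\delta/240$. Whenever \eqref{cond} holds, Lemma~\ref{info} gives $Q>n_*K/20$.

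\emph{The term $\epsilon^{-3}$.} Use Setting II with $w=1/40$ and $D=1000/w$. For small $\epsilon_0$, condition \eqref{cond} holds, $n_1=\Omega(\delta^{-2})$ and $K=\Omega(\delta^{-1})$. Hence $Q=\Omega(\epsilon^{-3})$. In this setting $|g_i-g|=\cO(1)$ everywhere, which justifies the remark on bounded variance after the theorem.

\emph{The last term.} For $k\ge3$, use Setting I with $w$ from \eqref{w} and $D=1000\delta\sqrt n/w\ge1000/w$. If $\delta D\le1$, then \eqref{cond} holds and
\[
Q>\frac{nK}{40}\ge\frac{n}{80\,\delta D}.
\]
If $\delta D>1$, the bound $Q>n/(80\delta D)$ follows from $Q>n/10$. In both cases,
\[
Q=\Omega\Big(\frac{w\sqrt n}{\delta^2}\Big)=\Omega\big(\sqrt n\,\epsilon^{-2}(n\epsilon^2)^{-1/(k-2)}\big).
\]
This proves the theorem. \qed

\end{document}
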